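\documentclass[conference,10pt,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\newcommand{\tX}{\widetilde{X}}
\newcommand{\tx}{\widetilde{x}}
\newcommand{\cX}{\widetilde{\mathcal{X}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Rw}{R_{\mathrm{w}}}
\newcommand{\Rs}{R_{\mathrm{s}}}
\newcommand{\Rl}{R_{\ell}}
\newcommand{\RD}{\mathcal{R}_{\mathrm{D}}}

\begin{document}
\title{Secure and Private Source Coding with a Private Key:
A Correction and a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
G\"unl\"u, Schaefer, Boche, and Poor stated the rate region for lossy coding of
a noisy measurement of a remote source, with a private key, side information,
and constraints on secrecy and privacy leakage. Their theorem is false as
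printed: in a binary example it promises zero leakage, whereas every code leaks
at least $1/4$ bit per symbol. We establish the exact region, for all finite
sources and all key rates, by a short self-contained proof. The encoder
quantizes, bins a coarse description, and bins a fine description together with
the key. A single calculation then covers both leakages at every key rate. The
printed converse bounds, the printed achievability for medium and large keys,
and the entire printed theorem without a key follow as consequences.
\end{abstract}

\section{Introduction}
Suppose that a sensor describes its observations to a decoder that holds
correlated data \cite{SW,WZ}, and that an eavesdropper reads the description.
Two resources can limit what the eavesdropper learns. One is a key shared by the
sensor and the decoder \cite{Shannon,Yamamoto}, and the other is the decoder's
side information \cite{PR}. Villard and Piantanida \cite{VP} solved the lossy
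problem without a key by using a two-layer code. Ghourchian, Stavrou,
Oechtering, and Skoglund \cite{GSOS} solved it with both resources present.

The observations may themselves be noisy measurements of a remote source that
also needs protection. Kittichokechai and Caire \cite{KC} studied such a privacy
constraint without a key. G\"unl\"u, Schaefer, Boche, and Poor
\cite[Theorem~1]{GSBP} stated the region with a key and with leakage constraints
on both the measurement and the remote source. (An extended version is
\cite{GSBPj}; our comments concern the arXiv text \cite{GSBP}.) Their argument
uses the output statistics of random binning (OSRB) method \cite{OSRB} with five
bin indices, three ranges of the key rate, and six decodability cases taken from
another paper. The proof in \cite{GSOS}, which has no remote source, also uses
OSRB with five bin indices. It needs Fourier--Motzkin elimination, two ranges of
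the key rate, and the removal of shared randomness.

We do not prove \cite[Theorem~1]{GSBP} as printed, because its achievability
claim for small keys is false; see Section~\ref{sec:example}. We prove the
corrected region for the same model, with no added assumption on the source,
channels, or key rate, and derive from it the parts of the printed statement
listed in Corollary~\ref{cor:printed}. Two steps make the proof short. First, we
reduce to auxiliary random variables that are functions of the encoder input.
Second, we make the key an input of the binning map instead of using it as a
one-time pad. The code is then deterministic and has two bin indices. Its
analysis needs no comparison of protocols, no rate elimination, and no cases on
the key rate or on what the eavesdropper can decode.

The ingredients have earlier sources. The two layers come from \cite{VP}, and
for a noiseless measurement our region is that of \cite[Theorem~1]{GSOS}.
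Quantizing blocks and then binning them as letters is the original method of
Wyner and Ziv \cite{WZ}. A random map indexed by the key is in the spirit of
Shannon's random cipher \cite{Shannon} and of the codebooks in \cite{SC}. The
converse uses the auxiliary random variables of \cite[Appendix~B]{KC}, with the
key included as in \cite{GSOS,GSBP}. Further credits accompany the lemmas.

\section{System Model}
Let $(\tX^n,X^n,Y^n,Z^n)$ be i.i.d.\ according to $P_XP_{\tX|X}P_{YZ|X}$, where
$X$ is the remote source. The key $K$ is independent of these sequences and
uniform on $\lfloor 2^{nR_0}\rfloor$ values. The encoder maps $(\tX^n,K)$ to a
message $W\in\mathcal{W}$, and the decoder maps $(W,K,Y^n)$ to an estimate
$\widehat{X}^n$ of $\tX^n$. The eavesdropper sees $(W,Z^n)$. All alphabets are
finite, logarithms are to base $2$, and $d\geq0$ is a bounded distortion
measure, extended to blocks by averaging. Our converse also allows randomized
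encoders.

\begin{definition}\label{def:region}\normalfont
Fix $R_0\geq0$. A tuple $(\Rw,\Rs,\Rl,D)\in\mathbb{R}^4_{\geq0}$ is
\emph{achievable} if, for every $\delta>0$, some code of some length $n$
satisfies
\begin{align}
\log|\mathcal{W}|&\leq n(\Rw+\delta)&&\text{(storage)}\\
I(\tX^n;W|Z^n)&\leq n(\Rs+\delta)&&\text{(secrecy)}\\
I(X^n;W|Z^n)&\leq n(\Rl+\delta)&&\text{(privacy)}\\
\E[d(\tX^n,\widehat{X}^n)]&\leq D+\delta&&\text{(distortion).}\label{eq:defD}
\end{align}
The \emph{lossy} region $\RD$ is the closure of the set of these tuples. The
\emph{lossless} region $\mathcal{R}$ of triples $(\Rw,\Rs,\Rl)$ is obtained by
replacing (\ref{eq:defD}) with $\Pr[\widehat{X}^n\neq\tX^n]\leq\delta$.
\hfill$\lozenge$
\end{definition}

We write $[a]^+=\max\{a,0\}$ and $[a]^-=\min\{a,0\}$. We often use that a Markov
chain $C-S-B$ gives
\begin{align}
I(C;S|B)=I(C;S)-I(C;B).\label{eq:markov}
\end{align}

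\section{Secure and Private Source Coding Regions}
\subsection{Lossy Source Coding}
For auxiliary random variables $(V,U)$ and $S\in\{\tX,X\}$, put
\begin{align}
\Lambda_S=I(V;S|Z)+\big[I(U;S|V,Y)-R_0\big]^+.
\end{align}
The following corrected theorem is proved in Section~\ref{sec:proof}.

\begin{theorem}\label{thm:main}
For every source distribution and every $R_0\geq0$, a tuple belongs to $\RD$ if
and only if
\begin{align}
&\Rw\geq I(U;\tX|Y)\label{eq:rate}\\
&\Rs\geq\Lambda_{\tX},\qquad \Rl\geq\Lambda_X\label{eq:leak}\\
&D\geq\E[d(\tX,g(U,Y))]\label{eq:dist}
\end{align}
for some function $g$ and some finite-valued $(V,U)$ such that
\begin{align}
V-U-\tX-X-(Y,Z)\label{eq:chain}
\end{align}
is a Markov chain. It suffices to take $|\mathcal{V}|\leq|\cX|+4$ and
$|\mathcal{U}|\leq(|\cX|+3)^2$. If $R_0=0$, then $|\mathcal{V}|\leq|\cX|+3$
suffices.
\end{theorem}

We next compare this with \cite[Theorem~1]{GSBP}. Let
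$\gamma=I(U;Z|V)-I(U;Y|V)$. The printed statement has the conditions
(\ref{eq:rate})--(\ref{eq:chain}), but with $\Lambda_S$ replaced by
\begin{align}
\Lambda'_S=
\begin{cases}
I(U;S|Z)+[\gamma]^--R_0&\text{(small key)}\\
I(V;S|Z)&\text{(medium key)}\\
0&\text{(large key).}
\end{cases}\label{eq:printed}
\end{align}
Here the key is \emph{small} if $R_0<I(U;\tX|V,Y)$, \emph{large} if
$R_0\geq I(U;\tX|Y)$, and \emph{medium} otherwise. In \cite{GSBP}, $\gamma$ is
also conditioned on a variable $Q$ generated from $V$ alone, which does not
change its value. The printed cardinality bounds are
$|\mathcal{V}|\leq|\cX|+3$ and $|\mathcal{U}|\leq(|\cX|+3)^2$.

\begin{corollary}\label{cor:printed}
The following parts of the printed statement hold.
\begin{enumerate}
\item Every tuple in $\RD$ satisfies the printed inequalities for some
$(V,U,g)$ with the cardinalities of Theorem~\ref{thm:main}.
\item The printed tuples are achievable for medium and large keys. For small
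keys they are achievable if
\begin{align}
\gamma\leq0\quad\text{and}\quad R_0\leq I(U;X|V,Y).\label{eq:extra}
\end{align}
\item For $R_0=0$, the printed region equals $\RD$, with the printed
cardinality bounds.
\end{enumerate}
\end{corollary}

\begin{IEEEproof}
The chain rule and (\ref{eq:markov}) give
\begin{align}
I(U;S|Z)+\gamma=I(V;S|Z)+I(U;S|V,Y).\label{eq:identity}
\end{align}
Hence $\Lambda'_S\leq\Lambda_S$ always, which proves 1). Since
$I(U;X|V,Y)\leq I(U;\tX|V,Y)$, equality holds for medium keys, and for small
keys under (\ref{eq:extra}). For large keys, a constant $V$ gives
$\Lambda_S=0$. This proves 2). For 3), the only remaining case is a small key
with $\gamma>0$. There $\Lambda'_S=I(U;S|Z)$, which is the value of $\Lambda_S$
for the choice $V=U$.
\end{IEEEproof}

Section~\ref{sec:example} shows that neither condition in (\ref{eq:extra}) can
be dropped. For $R_0>0$, our bound on $|\mathcal{V}|$ agrees with \cite{GSOS}
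and exceeds the printed one by one; we do not know whether it can be lowered.
The less noisy and Gaussian results in \cite{GSBP} assume $R_0=0$, so the
correction does not affect them.

\subsection{Lossless Source Coding}
The lossless region in \cite[Lemma~1]{GSBP} needs the same correction.

\begin{corollary}
The region $\mathcal{R}$ is given by (\ref{eq:rate}), (\ref{eq:leak}), and
(\ref{eq:chain}) with $U=\tX$.
\end{corollary}

\begin{IEEEproof}
For achievability, use $L=\tX^m$ in Section~\ref{sec:ach}. The decoder there
then recovers the whole encoder input with probability tending to one. For the
converse, apply Theorem~\ref{thm:main} with Hamming distortion and $D=0$. Then
$\tX$ is a function of $(U,Y)$, so replacing $U$ by $\tX$ increases none of the
bounds.
\end{IEEEproof}

\section{Binary Sources and Erasure Channels}\label{sec:example}
Let $X$ be a uniform bit, let $Y$ be constant, and let $Z$ be $X$ erased with
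probability $1/2$. Take $R_0=1/2$, Hamming distortion, and $U=\tX$. We consider
two measurement channels. In both, $I(U;\tX|V,Y)=1$, so the key is small.
\begin{itemize}
\item Let $\tX=X$ and let $V$ be constant. Then $\gamma=1/2$ and
$I(U;X|Z)=1/2$, so the printed region contains $(\Rw,\Rs,\Rl,D)=(1,0,0,0)$.
Only the first condition in (\ref{eq:extra}) fails.
\item Let $\tX=(X,N)$, where $N$ is an independent uniform bit, and let $V=X$.
Then $\gamma=0$, $I(U;\tX|Z)=3/2$, and $I(U;X|Z)=1/2$, so the printed region
contains $(2,1,0,0)$. Only the second condition in (\ref{eq:extra}) fails.
\end{itemize}
Neither tuple lies in $\RD$, as we now show without using
Theorem~\ref{thm:main}.

\begin{proposition}
In both models, every tuple in $\RD$ with $D=0$ has $\Rl\geq1/4$.
\end{proposition}

\begin{IEEEproof}
If a code has distortion at most $\delta\leq1/2$, then $X^n$ can be estimated
from $(W,K)$ with bit error rate at most $\delta$. With $H_b$ the binary entropy
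function, Fano's inequality gives
\begin{align*}
I(W;X^n)\geq I(W,K;X^n)-H(K)\geq n\big(\tfrac12-H_b(\delta)\big).
\end{align*}
The erasures are i.i.d.\ and independent of $(W,X^n)$, so
\begin{align*}
I(W;Z^n)&=\sum_{i}I(W,Z^{i-1};Z_i)\leq\sum_{i}I(W,X^{i-1};Z_i)\\
&=\frac12\sum_{i}I(W,X^{i-1};X_i)=\frac12I(W;X^n).
\end{align*}
By (\ref{eq:markov}), $I(X^n;W|Z^n)\geq n(\frac14-\frac12H_b(\delta))$. Let
$\delta\to0$.
\end{IEEEproof}

The faulty step is the first equality in \cite[Eqs.~(63) and (69)]{GSBP}, where
padding $nR_0$ message bits is taken to reduce the leakage by $nR_0$. The
reduction is smaller if the eavesdropper can infer those bits anyway, or, for
privacy, if they describe only measurement noise.

\section{Proof for Theorem~\ref{thm:main}}\label{sec:proof}
Throughout, $T$ is a uniformly random position in the block, independent of
everything else. Both directions use the following standard inequality.

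\begin{lemma}\label{lem:letter}
Let $(A^n,B^n)$ be i.i.d., let $M$ be any finite-valued random variable, and let
$C$ be a function of $(M,T,A^{T-1},B^n)$. Then
$I(M;A^n|B^n)\geq nI(C;A_T|B_T)$.
\end{lemma}

\begin{IEEEproof}
We have $H(A^n|B^n)=nH(A_T|B_T)$, while
$H(A^n|M,B^n)=nH(A_T|M,T,A^{T-1},B^n)$ is at most $nH(A_T|C,B_T)$.
\end{IEEEproof}

\subsection{Achievability Proof for Theorem~\ref{thm:main}}\label{sec:ach}
Fix $g$ and $(V,U)$ satisfying (\ref{eq:chain}). The first lemma replaces
$(V,U)$ by functions of a source block. Its construction is type covering
\cite[Ch.~9]{CK}; related entropy estimates appear in
\cite[Lemmas~2 and~3]{KC}.

\begin{lemma}[Quantization]\label{lem:quant}
There are a function $L$ of $\tX^m$ and a function $J$ of $L$ such that, as
$m\to\infty$,
\begin{align}
\tfrac1mI(J;S^m)\to I(V;S),\quad \tfrac1mI(L;S^m)\to I(U;S)\label{eq:quant}
\end{align}
for each $S\in\{\tX,X,Y,Z\}$. Moreover, some function of $(L,Y^m)$ has expected
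distortion tending to $\E[d(\tX,g(U,Y))]$.
\end{lemma}

\begin{IEEEproof}
Choose joint types $P_m\to P_{\tX VU}$ of length $m$. Call a word, or a tuple of
words, \emph{matched} if its type is the corresponding marginal of $P_m$. Up to
polynomial factors, a (conditional) type class has size $2^{mH}$, where $H$ is
its (conditional) entropy \cite[Ch.~2]{CK}. Thus a uniformly drawn matched $v^m$
forms a matched pair with any given matched $\tx^m$ with probability
$\pi=2^{-mI(V;\tX)+o(m)}$. A list of $\lceil m^2/\pi\rceil$ independent draws
misses some matched $\tx^m$ with probability at most $|\cX|^me^{-m^2}$, which is
below $1$ for large $m$. Fix a list that misses none. Drawing in the same way
from the conditional type class of each listed $v^m$, fix
$2^{mI(U;\tX|V)+o(m)}$ words $u^m$ such that every matched pair $(\tx^m,v^m)$
forms a matched triple with one of them.

Map $\tX^m$ to a nearest matched word in Hamming distance, and extend that word
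to a matched triple by listed words $\bar V^m,\bar U^m$, breaking ties by a
fixed rule. Put $J=\bar V^m$ and $L=(\bar V^m,\bar U^m)$. By the law of large
numbers, the first step changes $o(m)$ letters on average, so the law of
$(\tX_T,\bar V_T,\bar U_T)$ tends to $P_{\tX VU}$. Given $\tX_T$, the triple
$(X_T,Y_T,Z_T)$ is independent of $(\bar V_T,\bar U_T)$. Hence the law of all
six variables tends to the one in (\ref{eq:chain}), and the letters
$g(\bar U_i,Y_i)$ have the claimed distortion.

Lemma~\ref{lem:letter} and continuity of mutual information now give
\begin{align*}
I(J;S^m)&\geq mI(V;S)-o(m)\\
I(J;\tX^m|S^m)&\geq mI(V;\tX|S)-o(m).
\end{align*}
The right sides add up to $mI(V;\tX)-o(m)$. The left sides add up to $H(J)$,
which is at most $mI(V;\tX)+o(m)$ by the list size. So both inequalities are
tight up to $o(m)$. The same argument applies to $L$, with $(V,U)$ in place of
$V$, and $I(V,U;S)=I(U;S)$.
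\end{IEEEproof}

The second lemma combines the equivocation of a random hash \cite{BBCM,HT} with
Slepian--Wolf coding \cite{SW}. The decoding argument is from \cite{YAG}.

\begin{lemma}[Binning]\label{lem:bin}
Let $(A,B)$ be finite-valued random variables, depending on $n$, such that
$-\frac1n\log P_{A|B}(A|B)$ converges in mean to a constant $\eta$. Let $h$ send
each value of $A$ independently and uniformly to one of $\lceil2^{nr}\rceil$
bins. Then, in probability over the choice of $h$,
\begin{align}
\tfrac1nH(h(A)|B)\to\min\{r,\eta\}.\label{eq:bin}
\end{align}
If $r>\eta$, the least error probability in estimating $A$ from $(h(A),B)$ also
tends to zero in probability.
\end{lemma}

\begin{IEEEproof}
Let $p=P_{A|B}(A|B)$, and let $q$ be the mass that $P_{A|B}(\cdot|B)$ gives to
the bin containing $A$. Every other value falls into this bin with probability
at most $2^{-nr}$, so
\begin{align}
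\E[q\,|A,B]\leq p+2^{-nr}.\label{eq:collision}
\end{align}
By Jensen's inequality, the average of $H(h(A)|B)$ over $h$ is
\begin{align*}
\E[-\log q]&\geq\E[\min\{nr,-\log p\}]-1\\
&=n\min\{r,\eta\}+o(n).
\end{align*}
For every $h$, this entropy is at most
$\min\{nr+1,H(A|B)\}=n\min\{r,\eta\}+o(n)$. Markov's inequality, applied to the
gap from this upper bound, gives (\ref{eq:bin}).

An estimate drawn from the posterior of $A$ given $(h(A),B)$ is correct with
average probability $\E[p/q]$. By (\ref{eq:collision}) and Jensen's inequality,
this is at least $\E[p/(p+2^{-nr})]$, which tends to $1$ if $r>\eta$. The most
likely value is at least as good an estimate, and Markov's inequality finishes
the proof.
\end{IEEEproof}

\textbf{Reduction}: We may assume that $U$ is a function of $\tX$ and $V$ is a
function of $U$. Indeed, suppose this case is proved. Apply it to the source
whose letters are blocks of length $m$, with key rate $mR_0$ and with $(J,L)$ as
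$(V,U)$. By (\ref{eq:markov}) and
\begin{align}
I(U;S|V,Y)=I(U;S|Y)-I(V;S|Y),\label{eq:layers}
\end{align}
the bounds (\ref{eq:rate}) and (\ref{eq:leak}) depend on the auxiliary variables
only through the eight mutual informations in (\ref{eq:quant}), and they do so
continuously. The rates per original letter and the distortion therefore
converge to the desired values, and $\RD$ is closed.

\textbf{Code Construction}: Fix $\epsilon>0$. Draw binning maps $h_1,h_2$ as in
Lemma~\ref{lem:bin}, with rates
\begin{align*}
r_1=H(V|Y)+\epsilon,\qquad r_2=H(U|V,Y)+\epsilon.
\end{align*}
The encoder sends
\begin{align}
W=(W_1,W_2)=\big(h_1(V^n),\,h_2(U^n,K)\big).
\end{align}
We apply Lemma~\ref{lem:bin} four times below. Each time its hypothesis follows
from the law of large numbers, since the sequences are i.i.d.\ and $K$ is
uniform and independent of them. By the union bound, we can fix maps for each $n$
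such that all four conclusions hold.

\textbf{Communication Rate and Distortion}: The rate tends to
$r_1+r_2=H(U|Y)+2\epsilon=I(U;\tX|Y)+2\epsilon$. The decoder first recovers
$V^n$, by Lemma~\ref{lem:bin} with $A=V^n$ and $B=Y^n$. It then recovers $U^n$,
by the lemma with $A=(U^n,K)$ and $B=(V^n,Y^n,K)$, and applies $g$ to each
letter. The error probability vanishes and $d$ is bounded, so the distortion
tends to $\E[d(\tX,g(U,Y))]$.

\textbf{Secrecy and Privacy Leakage Rates}: For $S\in\{\tX,X\}$, apply
Lemma~\ref{lem:bin} with $A=(U^n,K)$ and $B=(V^n,S^n,Z^n)$, so that
$\eta=H(U|V,S,Z)+R_0$. We obtain
\begin{align}
&\tfrac1nI(S^n;W|Z^n)\nonumber\\
&\overset{(a)}{\leq}I(V;S|Z)+\tfrac1nI(S^n;W_2|V^n,Z^n)\nonumber\\
&\overset{(b)}{\leq}I(V;S|Z)+r_2-\min\{r_2,\eta\}+o(1)\nonumber\\
&\overset{(c)}{\leq}\Lambda_S+\epsilon+o(1)
\end{align}
where $(a)$ holds because $V^n$ determines $W_1$, and $(b)$ uses
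$H(W_2)\leq nr_2+1$ and (\ref{eq:bin}). For $(c)$, the chain $(V,U)-S-(Y,Z)$
gives $H(U|V,S,Z)=H(U|V,S,Y)$, so $r_2-\eta=I(U;S|V,Y)-R_0+\epsilon$. Letting
$\epsilon\to0$ proves achievability.\hfill\IEEEQED

\subsection{Converse Proof for Theorem~\ref{thm:main}}
Take a code that satisfies Definition~\ref{def:region} with slack $\delta$. Put
\begin{align}
V=(W,T,Z^{T-1},Y_{T+1}^n),\quad U=(V,K,Y^{T-1})
\end{align}
and write $(\tX,X,Y,Z)$ for the letters at position $T$. The letters at any
fixed position $i$ are independent of $K$ and of the other positions, and the
encoder sees them only through $\tX_i$. Hence (\ref{eq:chain}) holds. The pair
$(U,Y)$ determines $(W,K,Y^n,T)$, so $\widehat{X}_T=g(U,Y)$ for some $g$, and
$\E[d(\tX,g(U,Y))]\leq D+\delta$.

For $S\in\{\tX,X\}$, apply Lemma~\ref{lem:letter} with $A_i=(S_i,Z_i)$ and
$B_i=Y_i$, first to $M=W$ and then to $M=(W,K)$. The chain
$(W,K)-S^n-(Y^n,Z^n)$ lets us drop $Z^n$ on the left, so
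\begin{align}
I(W;S^n|Y^n)&\geq nI(V;S|Y)\label{eq:convV}\\
I(W,K;S^n|Y^n)&\geq nI(U;S|Y).\label{eq:convU}
\end{align}

\textbf{Communication Rate}: Since $K$ is independent of $(\tX^n,Y^n)$,
(\ref{eq:convU}) gives
\begin{align*}
\log|\mathcal{W}|\geq I(W;\tX^n|Y^n,K)\geq nI(U;\tX|Y).
\end{align*}

\textbf{Secrecy and Privacy Leakage Rates}: Removing $K$ from the left side of
(\ref{eq:convU}) costs at most $nR_0$. Together with (\ref{eq:convV}) and
(\ref{eq:layers}), this yields
\begin{align}
&\tfrac1nI(W;S^n|Y^n)\nonumber\\
&\geq\max\{I(V;S|Y),\,I(U;S|Y)-R_0\}\nonumber\\
&=I(V;S|Y)+[I(U;S|V,Y)-R_0]^+.\label{eq:convY}
\end{align}
To pass from $Y$ to $Z$, we use the telescoping form of Csisz\'ar's sum identity
\cite{CK}. Let $a_i=I(W;Z^i,Y_{i+1}^n)$. Since $(Y_i,Z_i)$ is independent of
$(Z^{i-1},Y_{i+1}^n)$, the chain rule gives
\begin{align*}
a_{i-1}-a_i=I(V;Y|T=i)-I(V;Z|T=i).
\end{align*}
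Averaging over $i$, and using that $T$ is independent of $(Y,Z)$,
\begin{align}
\tfrac1n\big(I(W;Y^n)-I(W;Z^n)\big)=I(V;Y)-I(V;Z).\label{eq:tele}
\end{align}
By (\ref{eq:markov}), the sum of (\ref{eq:convY}) and (\ref{eq:tele}) reads
$\frac1nI(W;S^n|Z^n)\geq\Lambda_S$.

Thus (\ref{eq:rate})--(\ref{eq:dist}) hold up to $\delta$. The cardinality
bounds below confine $(P_{VU|\tX},g)$ to a compact set, so the region described
in Theorem~\ref{thm:main} is closed. Letting $\delta\to0$ proves the converse.

\textbf{Cardinality Bounds}: We use the linear programming form of the support
lemma \cite{CK}. A linear function on a nonempty polytope of probability vectors
is minimized at a vertex. The support size of a vertex is at most the rank of
its tight constraints, restricted to that support.

Let $k=|\cX|$, and let a tuple satisfy (\ref{eq:rate})--(\ref{eq:chain}).
Replace $U$ by $(V,U)$, which changes no bound. Keep $P_{U\tX|V}$ fixed and vary
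$P_V$, subject to the $k$ equations that preserve $P_{\tX}$; these include
normalization. The distortion, $I(U;\tX|Y)$, $I(V;S|Z)$, and $I(U;S|V,Y)$ are
then affine in $P_V$. Minimize the distortion subject to (\ref{eq:rate}) and
(\ref{eq:leak}). These amount to five linear inequalities, since each
$[\cdot]^+$ gives two.

At most four of the five count toward the rank. Indeed, if all are tight, then
$I(U;\tX|V,Y)=R_0=I(U;X|V,Y)$. By data processing,
$I(U;\tX|Y,V=v)\geq I(U;X|Y,V=v)$ for each $v$, so equality holds on the
support. The four leakage constraints are then linearly dependent there. Hence
$|\mathcal{V}|\leq k+4$. If $R_0=0$, the brackets can be dropped, which leaves
three inequalities and gives $|\mathcal{V}|\leq k+3$.

Finally, for each $v$, keep $P_{\tX|U}$ fixed and minimize the distortion over
$P_{U|V=v}$, preserving $P_{\tX|V=v}$ and $H(S|U,Y,V=v)$ for both
$S\in\{\tX,X\}$. These $k+2$ linear equations preserve the bounds in
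(\ref{eq:rate}) and (\ref{eq:leak}). Hence
$|\mathcal{U}|\leq(k+4)(k+2)<(k+3)^2$.\hfill\IEEEQED

\begin{thebibliography}{99}
\bibitem{SW} D.~Slepian and J.~K. Wolf, ``Noiseless coding of correlated
information sources,'' \emph{IEEE Trans. Inf. Theory}, vol.~19, no.~4,
pp.~471--480, 1973.

\bibitem{WZ} A.~D. Wyner and J.~Ziv, ``The rate-distortion function for source
coding with side information at the decoder,'' \emph{IEEE Trans. Inf. Theory},
vol.~22, no.~1, pp.~1--10, 1976.

\bibitem{Shannon} C.~E. Shannon, ``Communication theory of secrecy systems,''
\emph{Bell Syst. Tech. J.}, vol.~28, no.~4, pp.~656--715, 1949.

\bibitem{Yamamoto} H.~Yamamoto, ``Rate-distortion theory for the Shannon cipher
system,'' \emph{IEEE Trans. Inf. Theory}, vol.~43, no.~3, pp.~827--835, 1997.

\bibitem{PR} V.~Prabhakaran and K.~Ramchandran, ``On secure distributed source
coding,'' in \emph{Proc. IEEE Inf. Theory Workshop}, 2007, pp.~442--447.

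\bibitem{VP} J.~Villard and P.~Piantanida, ``Secure multiterminal source coding
with side information at the eavesdropper,'' \emph{IEEE Trans. Inf. Theory},
vol.~59, no.~6, pp.~3668--3692, 2013.

\bibitem{GSOS} H.~Ghourchian, P.~A. Stavrou, T.~J. Oechtering, and M.~Skoglund,
``Secure source coding with side-information at decoder and shared key at
encoder and decoder,'' arXiv:2109.01613, 2021.

\bibitem{KC} K.~Kittichokechai and G.~Caire, ``Privacy-constrained remote source
coding,'' arXiv:1605.01880, 2016.

\bibitem{GSBP} O.~G\"unl\"u, R.~F. Schaefer, H.~Boche, and H.~V. Poor, ``Secure
and private source coding with private key and decoder side information,''
arXiv:2205.05068, 2022.

\bibitem{GSBPj} O.~G\"unl\"u, R.~F. Schaefer, H.~Boche, and H.~V. Poor,
``Private key and decoder side information for secure and private source
coding,'' \emph{Entropy}, vol.~24, no.~12, Art.~1716, 2022.

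\bibitem{OSRB} M.~H. Yassaee, M.~R. Aref, and A.~Gohari, ``Achievability proof
via output statistics of random binning,'' \emph{IEEE Trans. Inf. Theory},
vol.~60, no.~11, pp.~6760--6786, 2014.

\bibitem{SC} C.~Schieler and P.~Cuff, ``Rate-distortion theory for secrecy
systems,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, no.~12, pp.~7584--7605,
2014.

\bibitem{CK} I.~Csisz\'ar and J.~K\"orner, \emph{Information Theory: Coding
Theorems for Discrete Memoryless Systems}, 2nd~ed. Cambridge University Press,
2011.

\bibitem{BBCM} C.~H. Bennett, G.~Brassard, C.~Cr\'epeau, and U.~M. Maurer,
``Generalized privacy amplification,'' \emph{IEEE Trans. Inf. Theory}, vol.~41,
no.~6, pp.~1915--1923, 1995.

\bibitem{HT} M.~Hayashi and V.~Y.~F. Tan, ``Equivocations, exponents and
second-order coding rates under various R\'enyi information measures,''
arXiv:1504.02536, 2015.

\bibitem{YAG} M.~H. Yassaee, M.~R. Aref, and A.~Gohari, ``Non-asymptotic output
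statistics of random binning and its applications,'' arXiv:1303.0695, 2013.
\end{thebibliography}

\end{document}
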